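\documentclass{article}
\usepackage[margin=1.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem*{process}{Process}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\adapt}{\operatorname{adapt}}
\newcommand{\cyc}{\operatorname{cyc}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\Xu}{X^{\mathrm{unb}}}

\begin{document}

\title{Adaptable 2-Colorability and 2-SAT on Arbitrary Graphs via Percolation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $G$ be any finite graph, deterministic or random, and let $H$ keep each edge of $G$ with probability $1/2$. Put a $2$-SAT clause with uniformly random signs on each edge of $G$. We prove that the probability of satisfiability lies between two absolute powers of the probability that \emph{every} formula with one clause on each edge of $H$ is satisfiable. The two events therefore have the same thresholds and critical windows on all graphs. For adaptable $2$-colorability under a uniformly random red/blue edge coloring we prove similar bounds, with different events on the two sides. For both problems we show that if the kernel of $H$ converges in distribution (with the parities of its paths, in the adaptable case), then the probability that a solution exists converges to a limit determined by the limiting law. As applications, we find the limiting probability of adaptable $2$-colorability throughout the critical window of $\mathcal{G}(n,p)$, and a sharp $2$-SAT threshold on every $d$-regular graph with $d\gg\sqrt n$. Finally, we show that $(1+\epsilon)\rho/\ln\rho$ colors suffice with high probability for a random correspondence cover of any $n$-vertex graph of maximum density $\rho\ge(\ln n)^{2/\epsilon}$, for constant $0<\epsilon<1$.
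\end{abstract}

\section{Introduction}

Suppose the edges of a graph are colored red and blue. A red/blue coloring of the vertices is \textit{adapted} to the edge coloring if no edge has the same color as both of its ends. We write $\chi_a(G)\le 2$ if every edge coloring of $G$ has an adapted vertex coloring. In this problem each edge forbids one of the two monochromatic pairs. If an edge may forbid any one of the four pairs, we obtain a $2$-SAT formula with one clause per edge, which we call a \textit{formula on $G$}.

On the Erd\H{o}s--R\'enyi graph, the random versions of both problems have a critical window of the same width as that of the giant component. We show that this comes from a relation with percolation which holds on every graph.

Graphs are finite and loopless, and may have parallel edges. A \textit{random graph} may have any distribution, so a fixed graph is a special case. We write $G_p$ for the subgraph keeping each edge independently with probability $p$, and \textit{w.h.p.}\ for ``with probability tending to one''.

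\begin{definition}
For a random graph $G$, let $\adapt(G)$ be the probability that a uniformly random red/blue edge coloring of $G$ has an adapted vertex coloring. Let $\sat(G)$ be the probability that a uniformly random formula on $G$ is satisfiable. Both probabilities include the randomness of $G$.
\end{definition}

The \textit{excess} of a connected graph is $|E|-|V|$, and the graph is \textit{complex} if its excess is positive. The \textit{core} is what remains after repeatedly deleting vertices of degree at most one. The \textit{kernel} of a graph is obtained from the cores of its complex components by suppressing the vertices of degree two. It may have loops, and each of its edges stands for a \textit{kernel path}. Since its minimum degree is at least three, a kernel of total excess $r$ has at most $3r$ edges. The \textit{parity kernel} is the kernel of the non-bipartite components, with each edge labeled by the parity of the length of its path. We regard both kernels up to isomorphism, so they take countably many values.

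\begin{definition}
A \textit{theta} is a union of three internally disjoint paths with the same two ends. A connected graph is \textit{tame} if it is not complex or its core is a theta, and \textit{wild} otherwise. A graph is tame if all of its components are.
\end{definition}

Thus a connected graph is wild exactly when it has excess at least two or contains two edge-disjoint cycles. Subgraphs of tame graphs are tame. The tame graphs are precisely those on which every formula is satisfiable (Lemmas~\ref{lem:adv} and~\ref{lem:signs}; compare Karve and Hirani \cite{KH}).

\subsection{Related Work}

\subsubsection*{Adaptable Coloring}

Hell and Zhu \cite{HZ} introduced $\chi_a$ and proved that a connected graph has $\chi_a\le2$ exactly when deleting at most one edge makes it bipartite. Snow \cite{Snow} studied random edge colorings of $\mathcal{G}(n,p)$. For $p=2(1+\lambda n^{-1/3})/n$, he showed that an adapted coloring exists w.h.p.\ if $\lambda\to-\infty$, and w.h.p.\ does not if $\lambda\to\infty$. He also observed that the threshold for $\chi_a\le2$ is $1/n$. The factor of two between the random and the adversarial model is our starting point.

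\subsubsection*{Correspondence Coloring}

In a \textit{random $k$-fold cover}, each edge $uv$ receives an independent uniform permutation $\pi$ of $[k]$, and a coloring $\sigma:V\to[k]$ must satisfy $\pi(\sigma(u))\neq\sigma(v)$. This is the random form of correspondence coloring \cite{DP}. Bernshteyn, Dominik, Kaul and Mudrock \cite{BDKM} proposed $\rho/\ln\rho$ as the threshold value of $k$, where the \textit{maximum density} $\rho$ is the largest ratio of edges to vertices in a subgraph. They proved a sharp threshold for sufficiently dense graphs. For sparser graphs their upper bound uses the degeneracy, which can be as large as $2\rho$.

\subsubsection*{Thresholds and Critical Windows}

The threshold for random $2$-SAT is due to Chv\'atal and Reed \cite{CR} and Goerdt \cite{Goe}, and its window to Bollob\'as, Borgs, Chayes, Kim and Wilson \cite{BBCKW}. Satisfiable formulas were enumerated in \cite{DPR}. A recent preprint \cite{Win} shows that if each clause is present independently with probability $(1+\lambda n^{-1/3})/(2n)$, then the probability of satisfiability tends to an explicit function $f(\lambda)$. Thresholds are also known for several inhomogeneous mean-field models \cite{CFS,MS,FR}, and the window for a bipartite one \cite{MPW}. Each of these results analyzes one family of distributions. The resemblance to the giant component is discussed in \cite{BBCKW}, and Dovgal \cite{Dov} related the kernels of the two models below the window on the complete graph.

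Comparisons of random orientations with percolation go back to McDiarmid \cite{McD}; see also Kozma and Moran \cite{KM}. We view a formula as an oriented signed graph in the sense of Zaslavsky \cite{Zas}. Our coupling is a randomized form of the deletion--contraction correspondences between orientations and edge sets studied by Gioan and Las Vergnas \cite{GLV}. These are closely tied to the convolution formula for the Tutte polynomial \cite{ELV,KRS}.

\subsection{Results}

In Section~\ref{sec:windows} we prove that a random formula on $G$ behaves like a worst-case formula on half of $G$.

\begin{theorem}\label{thm:sat}
There is an absolute constant $C$ such that every random graph $G$ satisfies
\[
\P[G_{1/2}\text{ is tame}]^{C}\;\le\;\sat(G)\;\le\;\P[G_{1/2}\text{ is tame}]^{1/22}.
\]
\end{theorem}

In particular, along any sequence of graphs $G$ and probabilities $p$, we have $\sat(G_p)\to1$ if and only if $G_{p/2}$ is w.h.p.\ tame, and $\sat(G_p)\to0$ if and only if it is w.h.p.\ not tame. The logarithms of the two probabilities agree up to a constant factor below, inside and above the window. For adaptable coloring the parities of cycles also matter.

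\begin{theorem}\label{thm:adapt}
With the same constant $C$, every random graph $G$ satisfies
\[
\P[\text{every non-bipartite component of }G_{1/2}\text{ is tame}]^{C}\;\le\;\adapt(G)\;\le\;\P[\chi_a(G_{1/2})\le2].
\]
\end{theorem}

The event on the left cannot be replaced by the one on the right (Remark~\ref{rem:necklace}). In Section~\ref{sec:limits} we show that percolation determines the exact limit as well.

\begin{theorem}\label{thm:limit}
Let $G_n$ be any sequence of random graphs and let $H_n=(G_n)_{1/2}$.
\begin{enumerate}[label=\alph*.]
\item If the parity kernel of $H_n$ converges in distribution to a probability law $\mu$, then $\adapt(G_n)$ converges to a number $\Psi(\mu)>0$ which depends only on $\mu$. Moreover, $\Psi(\mu)=1$ if and only if w.h.p.\ $\chi_a(H_n)\le2$.
\item If the kernel of $H_n$ converges in distribution, then $\sat(G_n)\to\Psi(\mu)$. Here $\mu$ is obtained by giving the edges of the limit independent uniform parities and removing the components with no odd cycle.
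\end{enumerate}
\end{theorem}

The functional $\Psi$ is given by \eqref{eq:Psi}. We derive two applications in Appendix~\ref{app}, using only facts about uncolored graphs. The first sharpens the main result of \cite{Snow} to a limit law. The second needs no expansion or symmetry, and gives a window of relative width $\mathcal{O}(n^{-1/3})$ on every regular graph of linear degree.

\begin{corollary}\label{cor:gnp}
For every constant $\lambda\in\R$, $\adapt(\mathcal{G}(n,2(1+\lambda n^{-1/3})/n))\to f(\lambda)$, the scaling function of random $2$-SAT.
\end{corollary}

\begin{corollary}\label{cor:regular}
Let $G$ be a simple $d$-regular graph on $n$ vertices, and let $\epsilon=\epsilon(n)\in(0,1)$ satisfy $\epsilon^3d^2/n\to\infty$. Then $\sat(G_{2(1-\epsilon)/d})\to1$ and $\sat(G_{2(1+\epsilon)/d})\to0$.
\end{corollary}

The proofs proceed as follows. In Section~\ref{sec:char} we relax the constraints to linear inequalities. Whether a solution exists is decided by the set $X$ of inequalities that are forced to hold with equality. In Section~\ref{sec:coupling} we turn the random constraints into a copy of $G_{1/2}$ whose linear dependencies all come from a random thinning of $X$. Two properties of this thinning, proved in Section~\ref{sec:thin}, drive the theorems. It retains a constant fraction of the dependencies, and it can be inverted by analytic continuation.

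Finally, in Section~\ref{sec:covers} a simpler edge-by-edge replacement removes the factor of two from the bound of \cite{BDKM} for sparse graphs.

\begin{theorem}\label{thm:covers}
Let $G$ have $n$ vertices and maximum density $\rho$, and let $k\ge3$. A random $k$-fold cover of $G$ has no coloring with probability at most
\[
n\exp\left(-\tfrac{k}{2}\,e^{-\lceil\rho\rceil/(k-2)}\right).
\]
In particular, for constant $0<\epsilon<1$ and $\rho\ge(\ln n)^{2/\epsilon}$, a coloring exists w.h.p.\ if $k\ge(1+\epsilon)\rho/\ln\rho$.
\end{theorem}

The leading constant is optimal, since for $k\le\rho/\ln\rho$ the expected number of colorings of a densest subgraph tends to zero \cite{BDKM}.

\section{Characterizing Solvability}\label{sec:char}

We treat both problems at once. A \textit{signed graph} is a graph $(V,E)$ in which each edge is declared \textit{odd} or \textit{even}. To an edge $e=uv$ we attach the vector $a_e=\one_u+\one_v\in\R^V$ if it is odd, and $a_e=\one_u-\one_v$ if it is even, with its ends in a fixed order. An \textit{orientation} is a vector $\omega\in\{\pm1\}^E$. A \textit{solution} is a vector $x\in\{\pm1\}^V$ such that
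\[
\omega_e\langle a_e,x\rangle\ge0\qquad\text{for all }e\in E,
\]
and $\omega$ is \textit{solvable} if it has one. Each inequality forbids exactly one value of $(x_u,x_v)$. If all edges are odd, then orientations are edge colorings and solutions are adapted colorings. If the parities and the orientation are uniformly random, we obtain a uniformly random formula.

The parity of a path or cycle is the parity of its number of odd edges. An edge set is \textit{balanced} if it has no odd cycle. The parity kernel of a signed graph is formed from its unbalanced components. Solving the equations $\langle a_e,x\rangle=0$ along a spanning tree gives the following.

\begin{observation}\label{ob:rank}
Let $J$ be connected, with vertex set $U$. If $J$ is unbalanced, its vectors span $\R^U$. If $J$ is balanced, their orthogonal complement in $\R^U$ is spanned by one nowhere-zero vector.
\end{observation}

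We identify an edge set with its family of vectors. The next definitions apply to any finite family $J$ of vectors. A \textit{dependency} is a vector $\lambda\in\R^J$ with $\sum\lambda_ea_e=0$, and the \textit{nullity} $\nu(J)$ is the dimension of the space of dependencies. A \textit{coloop} is an element on which every dependency vanishes, and $\cyc(J)$ is the set of all other elements. An orientation of $J$ is \textit{totally cyclic} if some dependency has $\omega_e\lambda_e>0$ for all $e\in J$.

\begin{observation}\label{ob:paths}
A dependency of a signed graph vanishes outside the core. Its value on any one edge of a kernel path determines its values on the whole path, and these are all zero or all nonzero. If every component is unbalanced, the nullity is the total excess.
\end{observation}

For an orientation $\omega$ and disjoint edge sets $R$ and $U$, define the cone
\[
K(R,U)=\{x\in\R^V:\ \langle a_e,x\rangle=0\text{ for }e\in R,\quad \omega_e\langle a_e,x\rangle\ge0\text{ for }e\in U\}.
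\]
An edge $e\in U$ is \textit{tight} if $\langle a_e,\cdot\rangle$ vanishes on this cone. A dependency of $R\cup U$ is \textit{conforming} if $\omega_e\lambda_e\ge0$ for all $e\in U$. By Farkas' lemma, $e$ is tight if and only if $\lambda_e\ne0$ for some conforming dependency. By taking sums, a single conforming dependency is nonzero on all tight edges, and a single point of the cone satisfies all other inequalities strictly.

Let $X(\omega)$ be the set of tight edges of $K(\emptyset,E)$. It follows that
\begin{equation}\label{eq:product}
X(\omega)=X\iff
\begin{cases}
\omega|_X\text{ is totally cyclic, and}\\
\text{some }x\in X^\perp\text{ satisfies the inequalities of }E\setminus X\text{ strictly.}
\end{cases}
\end{equation}

\begin{lemma}\label{lem:char}
An orientation $\omega$ is solvable if and only if $X(\omega)$ is balanced.
\end{lemma}

\begin{proof}
If $X=X(\omega)$ has an unbalanced component, then every point of $K(\emptyset,E)$ vanishes on its vertices, so there is no solution. Otherwise $X^\perp$ contains a nowhere-zero vector $y$. Take $x$ as in \eqref{eq:product}. For small $\delta>0$, the point $x+\delta y$ lies in the cone and is nowhere zero. Each inequality then has a positive term, so the signs of the coordinates form a solution.
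\end{proof}

The next lemma is a signed form of the characterization in \cite{HZ}.

\begin{lemma}\label{lem:adv}
For a connected signed graph $J$ the following are equivalent, and they hold if $J$ is tame.
\begin{enumerate}[label=\alph*.]
\item Every orientation of $J$ is solvable.
\item $\cyc(J)$ is balanced.
\item Deleting at most one edge makes $J$ balanced.
\end{enumerate}
\end{lemma}

\begin{proof}
Every tight set lies in $\cyc(J)$, and the signs of a generic dependency give an orientation whose tight set is $\cyc(J)$. So (a) and (b) are equivalent by Lemma~\ref{lem:char}.

For the rest we may assume that $J$ is unbalanced. By Observation~\ref{ob:rank}, an edge $e$ on a cycle is a coloop if and only if $J-e$ is balanced. Under (b), any odd cycle contains a coloop, which gives (c). Under (c), the deleted edge lies on every odd cycle and is a coloop, which gives (b). Finally, (c) is clear if $J$ has one cycle. An unbalanced theta has exactly two odd cycles, and they share an edge.
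\end{proof}

Write $\Xu$ for the union of the unbalanced components of $X=X(\omega)$. These components have no coloops, so \emph{each of them is wild} by Lemma~\ref{lem:adv}.

\begin{lemma}\label{lem:signs}
Give the edges of a wild connected graph $J$ of excess $r$ independent uniform parities. Then $\P[\cyc(J)\text{ is balanced}]\le\theta^r$, where $\theta=\sqrt{7/8}$.
\end{lemma}

\begin{proof}
Parity is a uniformly random one of the $2^{r+1}$ linear maps from the binary cycle space to $\mathbb{Z}_2$. Condition (c) says that this map is zero, or is the indicator of containing some fixed edge. Edges outside the core give the zero map, and edges of one kernel path give the same map. So the probability is at most $(3r+1)/2^{r+1}$, which is at most $\theta^r$ for $r\ge2$. If $r=1$, then $J$ has exactly two cycles, they are edge-disjoint, and the probability is $3/4$.
\end{proof}

\section{A Thinning Process}\label{sec:thin}

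Let $N$ be a finite family of vectors. The \textit{deletion} $N\setminus e$ omits $a_e$. The \textit{contraction} $N/e$ consists of the other vectors modulo $a_e$, and $N/W$ is defined likewise for a set $W$. A \textit{loop} is a zero vector. Let $t(N)$ be the number of totally cyclic orientations of $N$, with $t(\emptyset)=1$. Then $t(N)>0$ exactly when $N$ has no coloop.

\begin{lemma}\label{lem:extend}
Suppose $e$ is not a coloop. An orientation of the other elements has a totally cyclic extension to $N$ if and only if it is totally cyclic in $N/e$. Both extensions are totally cyclic if and only if it is totally cyclic in $N\setminus e$. Hence
\[
t(N)=t(N/e)+t(N\setminus e)\qquad\text{and}\qquad t(N\setminus e)\le t(N)/2 .
\]
\end{lemma}

\begin{proof}
Consider the set of $\alpha\in\R$ such that $\alpha a_e+\sum_{g\ne e}\beta_g\omega_ga_g=0$ for some positive numbers $\beta_g$. This set is convex. It is open because $a_e$ is in the span of the other vectors. The orientation is totally cyclic in $N/e$ exactly when the set is nonempty, and in $N\setminus e$ exactly when it contains $0$. The extension by $\omega_e$ is totally cyclic exactly when it contains a number of sign $\omega_e$.
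\end{proof}

Let $F_N(y)=T_N(0,y)$, where $T_N$ is the Tutte polynomial \cite{BO}. We use only its standard recursion. We have $F_\emptyset=1$, and $F_N=0$ if $N$ has a coloop. Otherwise, for any element $e$,
\[
F_N=yF_{N\setminus e}\ \text{ if $e$ is a loop},\qquad F_N=F_{N\setminus e}+F_{N/e}\ \text{ if it is not}.
\]
So $F_N$ has nonnegative coefficients, and $F_N(0)=0$ unless $N$ is empty. Lemma~\ref{lem:extend} recovers the formula $t(N)=F_N(2)$ of Las Vergnas \cite{LV}.

\begin{process}[Thin]
The input is a family $N$ with no coloop. While $N$ is nonempty:
\begin{enumerate}
\item Choose an element $e$, by any rule depending on the past.
\item With probability $t(N/e)/t(N)$, \emph{keep} $e$ and replace $N$ by $N/e$. Otherwise \emph{discard} $e$ and replace $N$ by $N\setminus e$.
\end{enumerate}
The output is the set $B$ of kept elements, regarded as a subfamily of the input.
\end{process}

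The current family never has a coloop. Also, $t$ is multiplicative over vertex-disjoint unions. So if we thin a signed graph in a fixed order and watch a union of its components, we see the same process on that union.

\begin{lemma}\label{lem:identity}
For every rule of choice and every subfamily $W\subseteq N$ with no coloop,
\[
t(N)\,\E\big[\one_{W\subseteq B}\;z^{\nu(B)-\nu(W)}\big]=F_{N/W}(1+z).
\]
In particular, taking $W=\emptyset$, the law of $\nu(B)$ does not depend on the rule.
\end{lemma}

\begin{proof}
Call the left side $L(N,W)$. Set it to $0$ if $N$ has a coloop; that element is then a coloop of $N/W$ too, so the identity holds. We use induction on $|N|$, and let $e$ be the first element chosen.

Contracting $e$ creates no coloop in $W-e$. It lowers the nullity of a set containing $e$ by one if $e$ is a loop, and otherwise preserves it. It raises the nullity of a set avoiding $e$ by one if $e$ is a non-loop in the span of that set, and otherwise preserves it. Therefore
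\[
L(N,W)=\begin{cases}
L(N/e,W-e)& e\in W,\\
L(N\setminus e,W)+zL(N/e,W)& e\notin W,\ a_e\in\spn W,\\
L(N\setminus e,W)+L(N/e,W)& a_e\notin\spn W.
\end{cases}
\]
In the first case, $(N/e)/(W-e)=N/W$. In the second, $e$ is a loop of $N/W$, and induction gives $(1+z)F_{(N/W)\setminus e}(1+z)$. In the third, $e$ is neither a loop nor a coloop of $N/W$. Each case agrees with the recursion for $F_{N/W}(1+z)$.
\end{proof}

The following lemma uses the fact that each constraint involves only two vertices.

\begin{lemma}\label{lem:nullity}
There is an absolute constant $c_0>0$ such that, if $N$ is a signed graph with no coloop and nullity $\nu_0$, then
\[
\P[\nu(B)<\nu_0/50]\le2e^{-c_0\nu_0}.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:identity} we may choose the rule. A \textit{cut} of the current family is a nonempty set of the form $\{e:\varphi(a_e)\ne0\}$ with $\varphi$ linear. A cut contains no loops. It has at least two elements, as there are no coloops. While the rank is positive, we take a smallest cut and process an element of it with the least probability of being discarded.

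This probability is always at most $1/2$. For a cut of size two it is $0$, since a deletion would leave a coloop. We claim that for a cut $\{e_1,e_2,e_3\}$ it is at most $1/3$. By Lemma~\ref{lem:extend}, exactly $2t(N\setminus e_i)$ totally cyclic orientations of $N$ remain totally cyclic on $N\setminus e_i$. For each of them, the two numbers $\omega_{e_j}\varphi(a_{e_j})$ with $j\ne i$ have opposite signs. This cannot hold for all three $i$. So $\sum_i2t(N\setminus e_i)\le2t(N)$, which proves the claim.

Divide the process into \textit{rounds}, each ending when an element is kept. Let $h$ and $\nu$ be the rank and nullity at the start of a round, $s$ the size of a smallest cut, and $D$ the number of discards in the round. The round changes $(h,\nu)$ to $(h-1,\nu-D)$. Each discard leaves a smaller cut. So, conditionally on the past, $\P[D\ge j]\le2^{-j}$ and
\[
D=0\ \text{ if }s=2,\qquad \E D\le\tfrac13\ \text{ if }s\le3,\qquad \E D\le\tfrac12\left(1+\tfrac13\right)=\tfrac23\ \text{ if }s\le4,\qquad \E D\le1\ \text{ always}.
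\]

The current family has coordinates in which every vector has at most two nonzero entries, since a contraction either removes a coordinate or merges two. At least $h$ coordinates are not identically zero, and each of them gives a cut. There are $h+\nu$ vectors, so
\[
s\le2+2\nu/h .
\]
In particular nothing is discarded while $h>2\nu$, and we may assume that initially $h\le2\nu_0$. Define
\[
\psi(h,\nu)=\max\left\{\nu-h,\ \ \tfrac35\left(\nu-\tfrac23h\right),\ \ \tfrac3{10}\left(\nu-\tfrac13h\right)\right\}.
\]
The three forms attain the maximum in the ranges $h\le2\nu/3$, $\ 2\nu/3<h\le\nu$ and $h>\nu$ respectively. In the second range $s\le4$, and in the third $s\le3$. So in each range the maximizing form $\alpha(\nu-\delta h)$ has $\E D\le\delta$. Evaluating this form after the round gives
\[
\psi(h-1,\nu-D)\ \ge\ \psi(h,\nu)-\alpha(D-\delta)\ \ge\ \psi(h,\nu)-\alpha(D-\E D).
\]

Initially $\psi\ge\nu_0/10$. After at most $2\nu_0$ rounds the rank is zero, and $\psi$ equals the number $\ell$ of remaining elements, all of them loops. The terms $\alpha(D-\E D)$ are martingale differences with geometric tails. Their conditional moment generating functions are therefore at most $e^{\mathcal{O}(\tau^2)}$ for $0\le\tau\le1/2$. Markov's inequality with a small constant $\tau$ gives $\P[\ell<\nu_0/20]\le e^{-c_0\nu_0}$ for some $c_0>0$. Finally, each loop is kept with probability $1/2$, so $\nu(B)$ has the law $\mathrm{Bin}(\ell,1/2)$ given $\ell$. The Chernoff bound completes the proof, after decreasing $c_0$.
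\end{proof}

\section{The Coupling}\label{sec:coupling}

Fix a signed graph and an order on its edges. Let $\omega$ be a uniformly random orientation, and give each edge an independent fair coin.

\begin{process}[Halve]
Initialize $R=\emptyset$ and $U=E$. For each edge $e$ in order:
\begin{enumerate}
\item Let $K'=K(R,U-e)$. Call $e$ \emph{one-sided} if $\langle a_e,\cdot\rangle$ takes nonzero values of exactly one sign on $K'$.
\item If $e$ is one-sided, keep it if and only if $\omega_e\langle a_e,\cdot\rangle\le0$ on $K'$.
\item Otherwise, keep it if and only if its coin shows heads.
\item Remove $e$ from $U$, and add it to $R$ if it was kept.
\end{enumerate}
The output $A$ is the final set $R$.
\end{process}

\begin{lemma}\label{lem:coupling}
Let $X=X(\omega)$ and $B=A\cap X$.
\begin{enumerate}[label=\alph*.]
\item $A$ is a uniformly random subset of $E$.
\item $\spn B=\spn X$, and every dependency of $A$ is supported on $B$.
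\item Conditionally on $X$ and $A\setminus X$, the set $B$ is distributed as the output of Thin on $X$, in the given order.
\item A kernel path of $X$ is kept entirely whenever the coin of its last edge in the order shows heads.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We show by induction that the decisions made so far, together with $\omega|_U$, are independent fair bits. The cone $K'$ depends only on those decisions and on $\omega|_{U-e}$. Given this information, the decision on $e$ is a bijective function of either $\omega_e$ or a fresh coin, so it is a fair bit.

(b) We maintain three invariants:
\begin{enumerate}[label=(\roman*)]
\item the tight edges of $K=K(R,U)$ are those of $U\cap X$;
\item $X\cap(R\cup U)$ spans $\spn X$;
\item the vectors of $R\setminus X$ are linearly independent modulo $\spn X$.
\end{enumerate}
They hold initially. By (i) and (iii), every conforming dependency is supported in $X$. Consider the step for $e$.

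\textbf{Case $e\notin X$.} Conforming dependencies avoid $e$, so the edges of $U\cap X$ are tight in $K'$. Hence $K'\subseteq X^\perp$ by (ii). Take $x\in K$ satisfying the inequalities of $U\setminus X$ strictly. If $e$ is discarded, the new cone is $K'$. It contains $x$, so the invariants persist. If $e$ is kept, it was not one-sided, because $\omega_e\langle a_e,x\rangle>0$. So some $y\in K'$ has $\omega_e\langle a_e,y\rangle<0$. A positive combination of $x$ and $y$ lies in the new cone and is strict on $(U\setminus X)-e$, which gives (i). The vector $x$ is orthogonal to $X\cup R$ but not to $a_e$, which gives (iii).

\textbf{Case $e\in X$.} Since $e$ is tight in $K$, we have $\omega_e\langle a_e,\cdot\rangle\le0$ on $K'$. Thus $e$ can be discarded only if $\langle a_e,\cdot\rangle$ vanishes on $K'$, in which case $K'=K$. So the new cone is $K$ under either decision, and (i) persists. Some conforming dependency is nonzero at $e$, so $a_e$ is spanned by the rest of $X\cap(R\cup U)$, and (ii) persists.

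At the end, (ii) and (iii) give (b).

(c) Condition on $X$. By \eqref{eq:product}, $\omega|_X$ is a uniform totally cyclic orientation, independent of $\omega|_{E\setminus X}$. For $e\notin X$, we saw that $K'$ is the part of $X^\perp$ cut out by the constraints outside $X$. So $A\setminus X$ is determined by the orientations and coins outside $X$.

For $e\in X$, let $N$ be the family on $U\cap X$ obtained from $X$ by contracting its kept edges and deleting its discarded ones. We claim that the coin of $e$ is used if and only if $\omega$ is totally cyclic on $N\setminus e$. If the coin is used, then $K'=K$. So some conforming dependency avoiding $e$ is nonzero on all of $(U\cap X)-e$, and it is supported in $X$. Conversely, such a dependency makes these edges tight in $K'$. Together with $R$ they span $a_e$, so $\langle a_e,\cdot\rangle$ vanishes on $K'$. This proves the claim. When the coin is not used, $e$ is kept. In particular, $B$ is determined by the orientations and coins in $X$.

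Suppose that, given the earlier decisions in $X$, the orientation of $N$ is uniform among totally cyclic ones. By the claim and Lemma~\ref{lem:extend}, each totally cyclic orientation of $N/e$ occurs together with ``keep'' with probability $1/t(N)$. Likewise each one of $N\setminus e$ occurs together with ``discard'' with probability $1/t(N)$. This is a step of Thin, and uniformity is preserved.

(d) If the coin of $e\in X$ is used, then some dependency of $X$ vanishes at $e$ and is nonzero on every later edge of $X$. By Observation~\ref{ob:paths}, $e$ is the last edge of its kernel path to be processed.
\end{proof}

\section{Thresholds and Critical Windows on Every Graph}\label{sec:windows}

In this section we prove Theorems~\ref{thm:sat} and~\ref{thm:adapt}. We may take $G$ to be fixed. Indeed, each of the four inequalities has the form $\P[\mathcal{A}]\le\P[\mathcal{B}]^\gamma$ with $0<\gamma\le1$, and by Jensen's inequality this form is preserved under averaging.

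\subsection{The Upper Bounds}

By Lemma~\ref{lem:coupling}(b), $\cyc(A)\subseteq X$. If $\omega$ is solvable, then $\cyc(A)$ is balanced by Lemma~\ref{lem:char}, and so every orientation of $A$ is solvable by Lemma~\ref{lem:adv}. With all edges odd, this is the upper bound of Theorem~\ref{thm:adapt}.

Now let the parities be random. The set $A$ is uniform for each choice of parities, so it is independent of them. Let $r(A)$ be the total excess of its wild components. Lemma~\ref{lem:signs} gives
\[
\sat(G)\le\E\,\theta^{r(A)}.
\]

Go through the edges in order, maintaining a tame subgraph $S$ which is initially empty. If $S+e$ is not tame, put $e$ in a set $D$ without revealing whether $e\in A$. Otherwise reveal this, and add $e$ to $S$ if $e\in A$. Given $D$, the set $A\cap D$ is a uniform subset of $D$, and $A$ is tame exactly when $A\cap D=\emptyset$.

Each edge of $A\cap D$ lies in a wild component of $A$. Both of its ends lie in components of $S$ that contain cycles, since any other edge would preserve tameness. Adding it therefore raises the total excess of the complex components by one. Applying this inside each wild component of $A$ gives $r(A)\ge|A\cap D|$. Since $(1+\theta)/2\le2^{-1/22}$,
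\[
\sat(G)\le\E\left(\frac{1+\theta}{2}\right)^{|D|}\le\left(\E\,2^{-|D|}\right)^{1/22}=\P[A\text{ is tame}]^{1/22}.
\]

\subsection{The Lower Bounds}

Fix a signed graph. We first show that an obstruction to solvability leaves a wild component in $A$.

\begin{lemma}\label{lem:wild}
There is an absolute constant $c>0$ such that
\[
\P[\text{every unbalanced component of $A$ is tame}\mid X]\le e^{-c\,\nu(\Xu)}.
\]
\end{lemma}

\begin{proof}
We may assume $\nu=\nu(\Xu)\ge1$. The graph $\Xu$ is the union of its kernel paths, of which there are at most $3\nu$. By Lemma~\ref{lem:coupling}(b) and Observation~\ref{ob:rank}, every component of $B\cap\Xu$ is unbalanced. So it suffices to bound the probability $q$ that $B\cap\Xu$ is tame. The components of $\Xu$ are wild, so Lemma~\ref{lem:coupling}(d) gives $q\le1-8^{-\nu}$. It remains to give an exponential bound for large $\nu$.

\textbf{Case 1: every collection of vertex-disjoint thetas in $\Xu$ has size less than $\nu/50$.} If $B\cap\Xu$ is tame, its nullity is the number of its components whose core is a theta. This is less than $\nu/50$, so $q\le2e^{-c_0\nu}$ by Lemmas~\ref{lem:coupling}(c) and~\ref{lem:nullity}.

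\textbf{Case 2: there is a collection of at least $\nu/50$ vertex-disjoint thetas.} We work in the kernel of $\Xu$. In a component containing $j\ge2$ thetas of the collection, mark one vertex of each. Pair up $2\lfloor j/2\rfloor$ of the marks by edge-disjoint paths; a pairing of least total length in a spanning tree has this property. Each path together with its two thetas is a wild subgraph. From a component containing exactly one theta of the collection, take the whole component.

This gives at least $\nu/150$ wild subgraphs, and each kernel edge lies in at most two of them. Their sizes sum to at most $6\nu$, so at least $\nu/300$ of them have at most $1800$ kernel edges. Each of these shares an edge with at most $1800$ others, so we can select $\Omega(\nu)$ that are edge-disjoint. By Lemma~\ref{lem:coupling}(d), each selected subgraph is kept if at most $1800$ specified coins show heads. These sets of coins are disjoint and independent of $X$. Hence $q\le e^{-\Omega(\nu)}$.
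\end{proof}

Next we show that if solvability is unlikely, then the obstruction is large.

\begin{lemma}\label{lem:skip}
There are random variables $M$ and $M'$, determined by $\omega$, such that $M'$ has the law $\mathrm{Bin}(M,1/2)$ given $M$, and
\[
\P[\omega\text{ is solvable}]=\E\,2^{-M},\qquad M'\le\nu(\Xu).
\]
\end{lemma}

\begin{proof}
Go through the edges in order, maintaining a solvable oriented subgraph $S$ which is initially empty. Call $e$ \textit{dangerous} if one of its two orientations would make $S+e$ unsolvable. In that case every solution of $S$ satisfies the other orientation, and we skip $e$ without revealing $\omega_e$. Otherwise we reveal $\omega_e$ and add $e$ to $S$.

Let $M$ count the dangerous edges, and let $M'$ count those which have the harmful orientation. The orientations of dangerous edges are never revealed, so $M'$ has the stated law. Moreover, $\omega$ is solvable exactly when $M'=0$.

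Let $e$ be harmful, and let $S$ be the subgraph at that time. By Lemma~\ref{lem:char}, the tight set of $S+e$ has an unbalanced component $J$. It is totally cyclic, so $J\subseteq\Xu$. It contains $e$, since $S$ is solvable. Hence $\Xu$ has a dependency which is nonzero at $e$ and zero at every other dangerous edge. These $M'$ dependencies are linearly independent.
\end{proof}

Define $C>1$ by $2^{-1/C}=(1+e^{-c})/2$. The two lemmas give
\[
\P[\text{every unbalanced component of $A$ is tame}]\le\E\,e^{-cM'}=\E\,2^{-M/C}\le\P[\omega\text{ is solvable}]^{1/C}.
\]
Taking all edges odd completes the proof of Theorem~\ref{thm:adapt}. The left side is at least $\P[A\text{ is tame}]$ for every choice of parities, which completes the proof of Theorem~\ref{thm:sat}. \qed

\begin{remark}\label{rem:necklace}
Replace each edge of a cycle of odd length $k$ by two paths of length three. Such a path restricts its ends only if its colors alternate, and then it forbids one monochromatic pair. So there is no adapted coloring exactly when each pair of paths forbids both monochromatic pairs. This has probability $32^{-k}$. Every proper subgraph has $\chi_a\le2$, so a random half has $\chi_a>2$ with probability $64^{-k}$. If $G$ consists of $48^k$ disjoint copies, then $\adapt(G)\to0$ although w.h.p.\ $\chi_a(G_{1/2})\le2$. These minimal obstructions are neither bicycles nor subdivisions of $K_4$, so they also show that Conjecture~2.3 of \cite{Snow} fails as stated.
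\end{remark}

\section{Limit Laws Inside the Critical Window}\label{sec:limits}

In this section we prove Theorem~\ref{thm:limit} in the following form.

\begin{theorem}\label{thm:signedlimit}
Let $\Sigma_n$ be random signed graphs, and suppose that the parity kernel of $(\Sigma_n)_{1/2}$ converges in distribution to a probability law $\mu$. Then the probability that a uniform orientation of $\Sigma_n$ is solvable converges to a number $\Psi(\mu)>0$ which depends only on $\mu$. This number is $1$ if and only if w.h.p.\ every orientation of $(\Sigma_n)_{1/2}$ is solvable.
\end{theorem}

Theorem~\ref{thm:limit}(a) is the case in which all edges are odd. Part (b) is the case of uniformly random parities, where the kernel paths receive independent uniform parities.

The idea is to invert the thinning of $X$. We do not invert all of it, because $X$ may contain an unbounded number of balanced cycles which the kernel does not record. The first step isolates a part of $X$ whose thinning is fully recorded.

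\begin{proof}
Run Halve on $\Sigma_n$. The conditional statements below are also conditional on $\Sigma_n$.

\textbf{Step 1: localization.} Let $Z$ be the set of vertices in unbalanced components of $A$. By Observation~\ref{ob:rank}, $Z=\{v:\one_v\in\spn A\}$. By Lemma~\ref{lem:coupling}(b), $\spn A=\spn(X\cup(A\setminus X))$. So $Z$ is determined by $X$ and $A\setminus X$, and every edge of $X$ has both or neither of its ends in $Z$.

Let $X^Z$ and $A^Z$ be the edges of $X$ and of $A$ inside $Z$. Then:
\begin{itemize}
\item $\Xu\subseteq X^Z$, so $\omega$ is solvable if and only if $X^Z$ is balanced;
\item given $X$ and $A\setminus X$, the set $A\cap X^Z$ is distributed as the output of Thin on $X^Z$;
\item $A\cap X^Z$ and $A^Z$ have the same dependencies.
\end{itemize}
The nullity $\nu(A^Z)$ is the total excess of the parity kernel of $A$, so it is bounded in probability. By Lemma~\ref{lem:nullity},
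\[
(1-2e^{-c_0k})\,\P[\nu(X^Z)\ge k]\le\P[\nu(A^Z)\ge k/50].
\]
Hence $\nu(X^Z)$ is bounded in probability too.

\textbf{Step 2: a generating function.} For a signed graph $J$ whose components are all unbalanced, let
\[
b_k(J)=\sum_{W\subseteq J\text{ balanced},\ \nu(W)=k}t(W).
\]
Unbalanced unicyclic components carry no dependency. By Observation~\ref{ob:paths}, any $W$ with $t(W)>0$ is therefore a union of kernel paths, and a totally cyclic orientation of it is fixed by one sign per path. Hence $b_k(J)\le27^{\nu(J)}$. Also $b_k(J)=0$ if $k>\nu(J)$.

Eliminating the internal vertices of a $u,v$-path from a dependency replaces the path by the vector $\pm(\one_u+\one_v)$ if it is odd, and by $\pm(\one_u-\one_v)$ if it is even. This includes the case $u=v$. So $b_k(J)$ and $\nu(J)$ are functions of the parity kernel of $J$, and we use the same symbols for these functions.

Define
\[
\Phi_{n,k}(y)=\E\Bigg[\frac1{t(X^Z)}\sum_{W\subseteq X^Z\text{ balanced},\ \nu(W)=k}t(W)\,F_{X^Z/W}(y)\Bigg].
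\]
This is a power series in $y$ with nonnegative coefficients. Only $W=X^Z$ contributes to its constant term, so
\begin{equation}\label{eq:at0}
\Phi_{n,k}(0)=\P[\omega\text{ is solvable and }\nu(X^Z)=k].
\end{equation}
On the other hand, Step 1 and Lemma~\ref{lem:identity} give, for $z\ge0$,
\begin{equation}\label{eq:near1}
\Phi_{n,k}(1+z)=\E\big[b_k(A^Z)\,z^{\nu(A^Z)-k}\big],
\end{equation}
where the integrand is read as $0$ if $\nu(A^Z)<k$.

\textbf{Step 3: continuation.} For $0\le z\le1/27$, the integrand in \eqref{eq:near1} is a function of the parity kernel bounded by $27^k$. Therefore
\begin{equation}\label{eq:Phi}
\Phi_{n,k}(1+z)\longrightarrow\Phi_k(1+z):=\E_{J\sim\mu}\big[b_k(J)\,z^{\nu(J)-k}\big].
\end{equation}
Since the coefficients of $\Phi_{n,k}$ are nonnegative, we also have $|\Phi_{n,k}(y)|\le\Phi_{n,k}(28/27)\le27^k$ on the complex disc $|y|<28/27$. By Vitali's theorem, a uniformly bounded sequence of analytic functions on a disc that converges on a segment converges on the whole disc, to an analytic function. So $\Phi_k$ has a unique analytic extension to this disc, and $\Phi_{n,k}(0)\to\Phi_k(0)$.

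By \eqref{eq:at0} and Step 1, the tails of $\sum_k\Phi_{n,k}(0)$ are uniformly small. Thus
\begin{equation}\label{eq:Psi}
\P[\omega\text{ is solvable}]\longrightarrow\Psi(\mu):=\sum_{k\ge0}\Phi_k(0),
\end{equation}
and by \eqref{eq:Phi} this depends only on $\mu$.

\textbf{Step 4: the extreme values.} In Lemma~\ref{lem:skip} we have $M'\le\nu(X^Z)$. So $M'$, and hence $M$, is bounded in probability, which gives $\Psi(\mu)>0$.

If $\omega$ is solvable, then so is every orientation of $A$. Conversely, if $\Xu$ is nonempty and is kept entirely, then $\omega|_A$ is unsolvable. So Lemma~\ref{lem:coupling}(d) gives, for every $k$,
\[
\P[\omega\text{ is unsolvable}]\le8^k\,\P[\text{some orientation of $A$ is unsolvable}]+\P[\nu(X^Z)>k].
\]
Letting $n\to\infty$ and then $k\to\infty$ proves the last assertion.
\end{proof}

\section{Random Correspondence Covers}\label{sec:covers}

In this section we prove Theorem~\ref{thm:covers}. We again replace the edges one at a time. As in the interpolation argument of Bayati, Gamarnik and Tetali \cite{BGT}, we compare the probabilities that a single constraint destroys all remaining solutions.

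\begin{proof}[Proof of Theorem~\ref{thm:covers}]
By Hakimi's theorem \cite{Hak}, we can direct the edges so that every out-degree is at most $\lceil\rho\rceil$. For an edge directed from $u$ to $v$, replace the constraint $\pi(\sigma(u))\ne\sigma(v)$ by $\pi(\sigma(u))\ne\sigma(u)$. We claim that this does not decrease the probability that there is no coloring.

Condition on all other constraints, and let $S$ be the set of colorings satisfying them. We may assume that $S$ is nonempty. Suppose $\sigma(u)$ takes exactly $j$ values on $S$, and write $(k)_j=k!/(k-j)!$. For the original constraint to exclude all of $S$, the permutation must take prescribed values at these $j$ points. This has probability at most $1/(k)_j$. The new constraint excludes all of $S$ with probability exactly $1/(k)_j$. This proves the claim.

After all replacements, a coloring fails to exist only if, at some vertex, every color is a fixed point of one of its at most $\lceil\rho\rceil$ permutations. Let $Y_i$ count the colors fixed by none of $i$ independent uniform permutations, so that $Y_0=k$. For $0<\alpha\le1$, expanding in binomial moments gives
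\[
\E[e^{-\alpha Y_i}\mid Y_{i-1}=y]=e^{-\alpha y}\sum_j\binom yj\frac{(e^\alpha-1)^j}{(k)_j}\le\exp\left(-\alpha y+\frac{(e^\alpha-1)y}{k}\right)\le e^{-\alpha'y},
\]
where $\alpha'=\alpha(k-1-\alpha)/k\in(0,\alpha)$ and we used $e^\alpha-1\le\alpha+\alpha^2$. Moreover,
\[
1+\frac1{\alpha'}=\left(1+\frac1\alpha\right)\frac{k-\alpha}{k-1-\alpha}\le\left(1+\frac1\alpha\right)e^{1/(k-2)}.
\]
Iterating from $\alpha=1$ gives $\P[Y_i=0]\le\E\,e^{-Y_i}\le\exp(-\frac k2e^{-i/(k-2)})$. A union bound over the vertices proves the first assertion.

Under the hypotheses of the second assertion,
\[
ke^{-\lceil\rho\rceil/(k-2)}\ge\rho^{\epsilon/(1+\epsilon)-o(1)}\ge(\ln n)^{2/(1+\epsilon)-o(1)}\gg\ln n. \qedhere
\]
\end{proof}

\appendix

\section{Proofs of the Applications}\label{app}

\subsection{The Scaling Function in $\mathcal{G}(n,p)$}

We use two classical facts about $\mathcal{G}(n,(1+\lambda_nn^{-1/3})/n)$ with $\lambda_n\to\lambda$ \cite{JKLP,LPW}. First, the total excess of its complex components converges in distribution, to a law depending only on $\lambda$. Second, w.h.p.\ every component has $o(n)$ edges, and so does the union of the components containing cycles.

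\begin{proof}[Proof of Corollary~\ref{cor:gnp}]
Let $H$ be such a random graph. Condition on its complex components having $k$ vertices and excess $r\ge1$ in total. Their union is then uniform among graphs with these parameters whose components are all complex. The expected number of complex subgraphs of any bounded size is $\mathcal{O}(1/n)$, so it suffices to consider fixed $r$ and $k\to\infty$.

Fix a kernel $J$ of total excess $r$ with $m$ edges. Fix also path lengths $\ell_1,\dots,\ell_m$ giving a simple core, which has $h=\sum\ell_i-r$ vertices. There are $(k)_h\,h\,k^{k-h-1}$ ways to label the core and attach a forest. After summing over the lengths, each graph with kernel $J$ is counted a number of times which depends only on $J$.

The weight $h(k)_hk^{-h}$ equals $(1+o(1))he^{-h^2/2k}$ for $h=\mathcal{O}(\sqrt k)$, and it is always at most $he^{-h(h-1)/2k}$. Length vectors with an entry at most two contribute negligibly. By Riemann summation, each of the $2^m$ parity classes of length vectors has total weight $(c_m+o(1))k^{(m+1)/2}$, with the same constant $c_m>0$. So the cubic kernels, which maximize $m$, dominate and have limiting proportions. Their parities are asymptotically independent and uniform. Thus the kernel and the parity kernel of $H$ both converge, and the two parts of Theorem~\ref{thm:limit} give the same law $\mu$.

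It remains to compare with the formula in which each clause is present independently with probability $p=(1+\lambda n^{-1/3})/(2n)$. Take a Poisson number of copies of each clause, with mean $\tau=-\ln(1-p)$. This has the same probability of satisfiability. It is also a uniformly random formula on the multigraph with independent Poisson edge multiplicities of mean $4\tau$.

A random half of this multigraph has underlying simple graph $\mathcal{G}(n,2p-p^2)$. Given that graph, each edge is independently repeated with probability $\mathcal{O}(1/n)$. So w.h.p.\ the repeated edges are double edges lying in distinct tree components, and they do not change the kernel. By Theorem~\ref{thm:limit}, the adaptable and the $2$-SAT probabilities both tend to $\Psi(\mu)$. The latter limit is $f(\lambda)$.
\end{proof}

\subsection{Regular Graphs}

\begin{proof}[Proof of Corollary~\ref{cor:regular}]
By Theorem~\ref{thm:sat}, it suffices to decide whether $G_a$ is tame for $a=(1\mp\epsilon)/d$.

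Let $a=(1-\epsilon)/d$. A complex component contains a path together with two further edges, one from each end to a vertex of the path. The expected number of these configurations is at most
\[
\sum_\ell nd^{\ell-1}\ell^2a^{\ell+1}\le\frac{2n}{\epsilon^3d^2}=o(1).
\]

Now let $a=(1+\epsilon)/d$. By monotonicity we may assume $\epsilon\le1/10$. Explore $G_a$ by breadth-first search. Each step removes a vertex from the queue, or takes a new root if the queue is empty, and exposes its edges to undiscovered vertices.

Let $T=\lfloor\epsilon d/10\rfloor$, and note that $\epsilon^2T\to\infty$. W.h.p.\ at most $3T\le\epsilon d/2$ vertices are discovered in $T$ steps. While at most $\epsilon d/2$ are discovered, the number of children in a step dominates $\mathrm{Bin}(\lceil(1-\epsilon/2)d\rceil,a)$. This has mean at least $1+\epsilon/3$ and bounded variance. By Kolmogorov's maximal inequality, w.h.p.\ the queue has at least $L=\lfloor\epsilon T/12\rfloor$ vertices at all times in $[T/2,T]$. In that event all of these steps explore one component.

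Divide these steps into $\Omega(1/\epsilon)$ blocks of length $L$. Suppose that both bounds hold at the start of a block. The $L$ vertices to be processed are then known, and their edges to undiscovered vertices are unexposed. Let $m_w$ be the number of neighbors in $G$ that an undiscovered vertex $w$ has among them. Then $\sum_wm_w\ge Ld/2$. Since $Ld/n\to\infty$, convexity gives $\sum_w\binom{m_w}2=\Omega(L^2d^2/n)$.

As $m_wa\le1$, the vertex $w$ receives at least two edges from the block with probability $\Omega\big(\binom{m_w}2a^2\big)$, independently for different $w$. Each such vertex gives an edge of the component outside the search tree. If $Y$ counts these vertices, then $\E[e^{-Y}\mid\text{past}]\le e^{-\Omega(L^2/n)}$. Multiplying over the blocks, the probability that both bounds hold throughout and fewer than three such edges appear is at most
\[
e^{2-\Omega(L^2/(\epsilon n))}=e^{2-\Omega(\epsilon^3d^2/n)}=o(1).
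\]
So w.h.p.\ some component has excess at least two, and is wild.
\end{proof}

\end{document}
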